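\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.5cm]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb R}
\newcommand{\Hn}{\mathbb H^n}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Solution bounds and polynomial-time optimization\\ for convex polynomials on the hyperbolic space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we study the minimization of geodesically convex polynomials of arbitrary degree on the hyperbolic space. We first bound the distance to an approximate solution of a convex polynomial program, independently of the dimension and of the number of constraints. As a consequence, all such programs can be solved to any prescribed accuracy in polynomial time, with no a priori radius and no constraint qualification. Both statements are false in the Euclidean space. Next, by following a lattice along a geodesic, we prove that a rational log-convex polynomial which has a minimizer on a rational polyhedron has one at polynomial distance from the origin, and that attainment is decidable in polynomial time. In particular, one can decide in polynomial time whether the Lorentz orbit of a rational tensor is closed and whether the tensor is algebraically special. The first bound is also extended to symmetric spaces of noncompact type, where the dimension is replaced by the rank.
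\end{abstract}

\section{Introduction}

A main reason for looking at an optimization problem through a Riemannian metric is that the problem may become convex, and hence, one hopes, tractable. The hyperbolic space $\Hn$ is the simplest negatively curved setting in which to test this hope, and it is widely used to represent data, see for example \cite{NK}. However, convexity alone does not give an efficient algorithm. The ellipsoid methods for constant curvature \cite{CMB} and for locally symmetric manifolds \cite{HS} must be supplied with a ball containing a solution, and their cost is polynomial in its radius. For general convex functions this dependence cannot be removed \cite{CB}. Thus, for a concrete class of problems, one has to prove a \emph{solution bound}.

Ferreira, N\'emeth and Zhu \cite{FNZ} studied a first such class. They proved that a quadratic form is convex on $\Hn$ if and only if it is bounded from below there, and characterized this property by a linear matrix inequality. Non-homogeneous quadratic functions are considered in \cite{FNZ2}. For polynomials of higher degree, general real algebraic geometry places a minimizer only within a distance exponential in $n$. In the Euclidean space the corresponding question was settled recently by Slot, Steurer and Wiedmer \cite{SSW}, who proved a solution bound of polynomial bit length for one convex polynomial on a polyhedron. Their result cannot be extended to convex polynomial constraints. Indeed, in Khachiyan's system
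\begin{equation}\label{eq:kh}
x_1\ge 2,\qquad x_{i+1}\ge x_i^2,\quad i=1,\dots,n-1,
\end{equation}
even the approximate solutions have exponentially many digits. Bounds for approximate minimizers are also known for posynomials \cite{SV,BLNW} and for norms along orbits of complex reductive groups \cite{BFG}. Along geodesics, those functions are exponential sums with nonnegative coefficients, which a convex polynomial need not be.

Our aim is to show that convex polynomial optimization on $\Hn$ is tractable, in every dimension and degree. There are two main results.

The first one concerns approximate solutions. We show that the projection onto the ball of radius $16m+\log(1/\eps)$ around a point $p$ increases no convex polynomial $f$ of degree $m$ by more than $\eps\|\grad f(p)\|$ (Theorem~\ref{th:trunc}). Hence nothing like \eqref{eq:kh} exists on $\Hn$, and \emph{programs with any number of convex polynomial constraints are solvable to accuracy $\eps$ in time polynomial in the input size and $\log(1/\eps)$} (Theorem~\ref{th:alg}). This holds although convexity is NP-hard to recognize already for cubic forms.

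The second one concerns exact solutions, which on $\Hn$ need not exist. For log-convex polynomials we prove that \emph{if a minimizer on a polyhedron exists, then there is one at polynomial distance from the origin} (Theorem~\ref{th:exact}). In polynomial time one can decide whether a minimizer exists and approximate it in distance (Theorem~\ref{th:exalg}). This class contains the convex quadratic forms of \cite{FNZ}, up to additive constants, and the squared norms of Lorentzian tensors. We thus obtain a polynomial-time test for the algebraic speciality of a tensor, such as a Weyl tensor, in arbitrary dimension. The usual criteria for this property are systems of polynomial equations in an unknown null vector \cite{CMPP,OPP}. The proof is arithmetic. Each point of $\Hn$ turns $\mathbb Z^{n+1}$ into a Euclidean lattice. Along a long segment in a sublevel set, either this lattice has a short basis somewhere, which forces an exact symmetry of the polynomial, or one null vector stays short, and it is an exact direction of recession. The dichotomy is the classical thick--thin decomposition of an arithmetic quotient, see \cite{BP,Dani}. As far as we know, its use for solution bounds is new. We do not prove the exact bound for all convex polynomials; we show that doing so for cubic forms would put the square-root sum problem in P.

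The paper is organized as follows. Sections~\ref{sec:not} and~\ref{sec:hyp} collect notation and auxiliary results. In Section~\ref{sec:poly} we prove the bound for approximate solutions, and in Section~\ref{sec:alg} we derive the algorithm. Exact minimizers and tensors are studied in Section~\ref{sec:exact}. In Section~\ref{sec:sym} we pass to other symmetric spaces, and Section~\ref{sec:fr} contains final remarks.

\subsection{Notation and Basic Results}\label{sec:not}

The Euclidean norm is denoted by $|\cdot|$. We work in the Turing model. The \emph{size} of a rational object is the length of its binary encoding, and a polynomial is given by the list of its nonzero terms, with exponents in unary. Throughout, $m\ge1$ bounds the degrees, and every size bound $N$ is assumed to exceed $n+m$. We write $\poly(N)$ for a quantity bounded by $N^c$, where the absolute constant $c$ may change at each occurrence. The symbols $c_1,\dots,c_4$ denote absolute positive integers.

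Let $\mathcal E_m$ be the space of the real functions $\varphi(t)=\sum_{k=-m}^m a_ke^{kt}$. We denote by $\varphi_+$ and $\varphi_-$ the sums of the terms with $k>0$ and $k<0$, respectively.

\begin{lemma}\label{le:exp}
Let $\varphi\in\mathcal E_m$.
\begin{itemize}
\item[(i)] If $|\varphi|\le\mu$ on $[b-1,b+1]$, then $|a_k|e^{kb}\le e^{5m}\mu$ for all $k$. Moreover, for $s\ge0$, each of $|\varphi_+(b-s)|$, $|\varphi_+'(b-s)|$, $|\varphi_-(b+s)|$ and $|\varphi_-'(b+s)|$ is at most $e^{6m-s}\mu$.
\item[(ii)] If $|\varphi|\le\mu$ on $[-T,T]$ and $T\ge1$, then $|\varphi'(0)|\le e^{8m-T}\mu$.
\end{itemize}
\end{lemma}
\begin{proof}
For (i) we may assume $b=0$. The polynomial $Q(z)=\sum a_kz^{k+m}$ is bounded by $e^m\mu$ on $[1/e,e]$, and $w=(z-\cosh1)/\sinh1$ maps this interval onto $[-1,1]$. Bernstein's growth inequality gives $|Q(z)|\le(2|w|+1)^{2m}e^m\mu$ for all complex $z$. If $|z|=1$, then $|w|<2.2$, so $|Q(z)|\le e^{5m}\mu$. Cauchy's estimate gives the first claim, and the others follow from $1+\dots+m\le e^m$. For (ii), apply (i) with $b=\pm(T-1)$ and $s=T-1$.
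\end{proof}

The next lemma combines Hoffman's error bound \cite{Hoffman} with Liouville's inequality. The number of inequalities plays no role in it.

\begin{lemma}\label{le:lin}
There exists $c_1$ with the following property. Let $\lambda$ be a real eigenvalue of an integer matrix of order at most $N$ with entries bounded by $e^N$. Let $W$ be the solution set of a finite system $Eu\le b$ in at most $N$ unknowns, whose data have the form $\alpha+\beta\lambda$ with integers $|\alpha|,|\beta|\le e^N$. Put $H=\exp(N^{c_1})$.
\begin{itemize}
\item[(i)] If $W$ meets the open unit ball, then it contains a point of norm at most $1-1/H$.
\item[(ii)] If $u$ violates no inequality by more than $\eta\le1/H$, then $W\neq\emptyset$ and $\dist(u,W)\le H\eta$.
\end{itemize}
\end{lemma}
\begin{proof}
The number $\lambda$ is an algebraic integer of degree at most $N$, with conjugates bounded by $Ne^N$. Consider a nonzero value at $\lambda$ of an integer polynomial of degree $\poly(N)$ with coefficients bounded by $e^{\poly(N)}$. Its conjugates are bounded by $e^{\poly(N)}$ and their product is a nonzero integer. Hence its modulus lies between $e^{-\poly(N)}$ and $e^{\poly(N)}$. This applies to all the determinants below.

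Suppose that $W\ne\emptyset$ and let $w$ be the projection of a point $u$ onto $W$. Then $u-w=E_I^\top y$, where $y\ge0$ and the rows of $E_I$ are linearly independent and active at $w$. For $u=0$ we get $1-|w|^2=1-b_I^\top(E_IE_I^\top)^{-1}b_I$, and Cramer's rule gives (i). In the situation of (ii), Cramer's rule gives $\sum y_i\le e^{\poly(N)}|u-w|$, and the distance bound follows from $|u-w|^2=y^\top(E_Iu-b_I)\le\eta\sum y_i$.

If $W=\emptyset$, then Farkas' lemma gives $y\ge0$, supported on linearly independent rows of $(E,b)$, with $y^\top E=0$ and $y^\top b=-1$. Again $\sum y_i\le e^{\poly(N)}$. For large $c_1$ this contradicts $1=y^\top(Eu-b)\le\eta\sum y_i$.
\end{proof}

We shall use that the Euclidean projection of a rational point onto a rational polyhedron is rational and computable in polynomial time \cite{KTK}. We also need the central-cut ellipsoid method in the following form, see \cite[Theorem 3.2.1]{GLS} and its proof.

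\begin{lemma}\label{le:ell}
Let $\mathcal K$ be a closed convex subset of the unit ball of $\R^n$. Suppose that an oracle, given rational $y$ and $\delta>0$, either confirms that $y\in\mathcal K$ or returns a rational vector $g$ with $\max|g_i|=1$ and $g^\top(x-y)\le\delta$ for all $x\in\mathcal K$. Then, given a rational $\nu>0$, one can in oracle-polynomial time either find a rational point of $\mathcal K$ or conclude that the volume of $\mathcal K$ is at most $\nu$.
\end{lemma}

\section{Basic Results About the Hyperbolic Space}\label{sec:hyp}

In this section we fix the geometric notation, mostly following \cite{FNZ}; the standard facts can be found in \cite{BP}. Let ${\rm J}={\rm diag}(1,\dots,1,-1)$ and $\ip xy=x^\top{\rm J}y$ on $\R^{n+1}$, and put
\[
\Hn=\{p:\ \ip pp=-1,\ p_{n+1}>0\},\qquad \mathcal L=\{x:\ \ip xx\le0,\ x_{n+1}\ge0\}.
\]
The origin is $o=(0,\dots,0,1)^\top$, the distance is $d(p,q)={\rm arcosh}(-\ip pq)$, closed balls are denoted by $\hat B_R(p)$, and $\|\cdot\|$ is the Riemannian norm. Geodesics are defined on $\R$ and have unit speed. The geodesic with $\gamma(0)=p$ and $\gamma'(0)=v$ is
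\begin{equation}\label{eq:geo}
\gamma(t)=\cosh t\;p+\sinh t\;v=e^t\,\frac{p+v}2+e^{-t}\,\frac{p-v}2 .
\end{equation}
Hence $f\circ\gamma\in\mathcal E_m$ for every polynomial $f$ of degree at most $m$ on $\R^{n+1}$. We call $f$ \emph{hyperbolically convex}, or just \emph{convex}, if all the functions $f\circ\gamma$ are convex.

A vector $x$ is \emph{null} if $\ip xx=0$. Orthogonal null vectors are parallel. The vectors $p\pm v$ lie in $\partial\mathcal L$, and we say that $\gamma$, or its ray $\gamma([0,\infty))$, \emph{points to} every positive multiple of $p+v$. Given $p\in\Hn$ and $\xi\in\partial\mathcal L\setminus\{0\}$, exactly one ray from $p$ points to $\xi$, and it lies in the span of $p$ and $\xi$. If $\gamma_1$ and $\gamma_2$ point to the same vector, then $d(\gamma_1(t+s),\gamma_2(t))\to0$ as $t\to\infty$, for a suitable $s$.

The \emph{Klein map} $\kappa(u)=(u,1)/\sqrt{1-|u|^2}$ is a bijection from the open unit ball of $\R^n$ onto $\Hn$, under which line segments correspond to geodesic segments. We have $|u|=\tanh d(o,\kappa(u))$ and
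\begin{equation}\label{eq:klein}
1-|u|\ge e^{-2d(o,\kappa(u))},\qquad |u-w|\le d(\kappa(u),\kappa(w))\le\frac{|u-w|}{1-\max\{|u|,|w|\}^2}.
\end{equation}
A \emph{rational polyhedron} is a set $\mathcal P=\{p\in\Hn: Ep\le0\}$, where $E$ is a rational matrix. The case $\mathcal P=\Hn$ is included.

\subsection{The Lattice Attached to a Point}

Each $p\in\Hn$ defines a Euclidean norm on $\R^{n+1}$ by
\[
|x|_p^2=\ip xx+2\ip xp^2 .
\]
A Lorentz orthonormal basis containing $p$ is orthonormal for this norm. Thus $|x|_o=|x|$ and $|\ip xy|\le|x|_p|y|_p$. Moreover, if $b_1,\dots,b_k$ is a basis of a subspace containing $p$, then
\begin{equation}\label{eq:gram}
\text{the Gram determinant of $b_1,\dots,b_k$ for $|\cdot|_p$ equals } |\det(\ip{b_i}{b_j})|.
\end{equation}
The \emph{generator} of the geodesic \eqref{eq:geo} is the map $Xx=\ip vx p-\ip px v$. It is skew for $\ip\cdot\cdot$ and symmetric for $|\cdot|_p$. It has the simple eigenvalues $\pm1$, with eigenvectors $p\pm v$, and its other eigenvalues are zero. We have $e^{tX}p=\gamma(t)$ and $|e^{tX}x|_{\gamma(t)}=|x|_p$. In particular, $|x|_q\le e^{d(p,q)}|x|_p$ for all $p,q\in\Hn$.

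Let $S\subseteq\R^{n+1}$ be a subspace. We call $p\in S\cap\Hn$ \emph{thin} in $S$ if there is a nonzero integer vector $\xi\in S$ with $|\xi|_p<1$, and \emph{thick} otherwise.

\begin{lemma}\label{le:thick}
Let $S$ be spanned by integer vectors of norm at most $e^N$, and let $p\in S\cap\Hn$.
\begin{itemize}
\item[(i)] If $p$ is thick, then $S$ has a basis of integer vectors $b_i$ with $|b_i|_p\le e^{\poly(N)}$.
\item[(ii)] The integer vectors with $|\xi|_p<1$ are null and parallel to each other.
\end{itemize}
\end{lemma}
\begin{proof}
Choose a basis of $S$ among the given vectors and consider the lattice which it generates. By \eqref{eq:gram}, its covolume for $|\cdot|_p$ is at most $e^{\poly(N)}$, wherever $p$ lies. By Minkowski's second theorem, the product of its successive minima is at most $e^{\poly(N)}$. At a thick point each of them is at least $1$, which proves (i). If $\xi,\xi'$ are as in (ii), possibly equal, then $\ip\xi{\xi'}$ is an integer of modulus less than $1$. So it vanishes.
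\end{proof}

\section{Hyperbolically Convex Polynomials}\label{sec:poly}

In this section we prove the bound for approximate solutions. We first observe that the proof cannot rest on an efficient description of the convex polynomials, such as the one in \cite{FNZ} for quadratic forms.

\begin{proposition}\label{pr:cubic}
A cubic form which is nonnegative on $\mathcal L$ is hyperbolically convex, and a hyperbolically convex cubic form is nonnegative on $\partial\mathcal L$. It is NP-hard to decide whether a rational cubic form is hyperbolically convex.
\end{proposition}
\begin{proof}
For a cubic form $F$, expansion of \eqref{eq:geo} gives
\[
(F\circ\gamma)''(0)=F(p)+F(p+v)+F(p-v),
\]
which proves the first claim. The coefficient of $e^{3t}$ in $(F\circ\gamma)''$ is $9F(p+v)/8$, which proves the second. Now let $C$ be a cubic form in $n$ variables. By these two claims, $\theta x_{n+1}^3-C(x_1,\dots,x_n)$ is convex if and only if $\max_{|u|=1}C(u)\le\theta$. Deciding this inequality is NP-hard by a theorem of Nesterov \cite{Nesterov}, which was used in a similar way in \cite{Saunderson}.
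\end{proof}

What replaces such a description is the fact that the derivative of an element of $\mathcal E_m$ has no constant term. A convex element of $\mathcal E_m$ therefore cannot keep decreasing at a steady rate.

\begin{lemma}\label{le:decay}
Let $\varphi\in\mathcal E_m$ and $s=6m+2$.
\begin{itemize}
\item[(i)] If $\varphi$ is convex on $[t-s,t]$, then $\varphi'(t)\ge-2|\varphi_-'(t-s)|$.
\item[(ii)] If $t\ge0$ and $\varphi$ is convex on $[0,t]$, then $\varphi'(t)\ge-e^{16m-t}|\varphi'(0)|$.
\end{itemize}
\end{lemma}
\begin{proof}
Put $\psi=-\varphi'$, so that $\psi=\psi_++\psi_-$. On the given interval $\psi$ is nonincreasing, and we may assume that $\psi(t)>0$.

For (i), let $\mu=\psi(t-s)$. Then $0<\psi\le\mu$ on $[t-2,t]$, and Lemma~\ref{le:exp}(i) with $b=t-1$ gives $|\psi_+(t-s)|\le\mu/e$. Thus $\mu\le\mu/e+|\psi_-(t-s)|$, and so $\psi(t)\le\mu\le2|\psi_-(t-s)|$.

For $t\le16m$, item (ii) follows from monotonicity. For $t>16m$ we have $0<\psi\le\psi(0)$ on $[0,2]$. Lemma~\ref{le:exp}(i) with $b=1$ gives $|\psi_-(t-s)|\le e^{12m+3-t}\psi(0)$, and (ii) follows from (i).
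\end{proof}

\begin{theorem}\label{th:trunc}
Let $\mathcal C\subseteq\Hn$ be a hyperbolically convex set, $p\in\mathcal C$ and $R\ge0$. For $q\in\mathcal C$, let $\pi(q)\in\mathcal C$ be the point of the segment from $p$ to $q$ at distance $\min\{R,d(p,q)\}$ from $p$. Then every polynomial $f$ of degree at most $m$ which is convex on $\mathcal C$ satisfies
\begin{equation}\label{eq:trunc}
f(\pi(q))\le f(q)+e^{16m-R}\,\|\grad f(p)\|,\qquad\forall q\in\mathcal C.
\end{equation}
In particular, $f$ is bounded from below on $\mathcal C$, and $f(p)-\inf_{\mathcal C}f\le(16m+1)\|\grad f(p)\|$.
\end{theorem}
\begin{proof}
We may assume $d(p,q)>R$. Let $\gamma$ be the geodesic from $p$ through $q$ and $\varphi=f\circ\gamma$. Since $|\varphi'(0)|\le\|\grad f(p)\|$, integrating Lemma~\ref{le:decay}(ii) from $R$ to $d(p,q)$ gives \eqref{eq:trunc}. For the last claim, take $R=16m$ and use $f(\pi(q))\ge f(p)-R\|\grad f(p)\|$.
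\end{proof}

\begin{remark}
The map $\pi$ does not depend on $f$, so it serves an objective and all constraints at once. The rate in \eqref{eq:trunc} is optimal: the convex polynomial $x_{n+1}-x_1$ has infimum $0$, and its minimum on $\hat B_R(o)$ is $e^{-R}$. The distance from a remote point shows that the theorem fails for general convex functions.
\end{remark}

\section{Convex Polynomial Programs on the Hyperbolic Space}\label{sec:alg}

In this section we consider a rational polyhedron $\mathcal P$, convex polynomials $f,g_1,\dots,g_s$ with rational coefficients, and the problem
\begin{equation}\label{eq:prog}
f^*=\inf\{f(p):\ p\in\mathcal P,\ g_1(p)\le0,\dots,g_s(p)\le0\},
\end{equation}
where $f^*=+\infty$ if there is no feasible point. Convexity is a promise and needs no certificate. The dimension, the degrees and the number of constraints are part of the input. The idea of running the ellipsoid method in Klein coordinates is taken from \cite{CMB}; Theorem~\ref{th:trunc} supplies the radius.

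\begin{theorem}\label{th:alg}
There is a deterministic polynomial-time algorithm which, given problem \eqref{eq:prog} and a rational $\eps\in(0,1)$, either correctly reports that the problem is infeasible, or returns a rational $u$ with $|u|<1$ such that $p=\kappa(u)$ satisfies
\[
p\in\mathcal P,\qquad f(p)\le f^*+\eps,\qquad g_i(p)\le\eps,\quad i=1,\dots,s.
\]
\end{theorem}
\begin{proof}
Let $N$ be the size of the input, including $\eps$. Put $U=\{u\in\R^n:E(u,1)\le0\}$, $g_0=f$ and $h_i=g_i\circ\kappa$. Compute the point $u_0$ of least norm in $U$. If $U=\emptyset$ or $|u_0|\ge1$, the problem is infeasible. Otherwise $p_0=\kappa(u_0)$ satisfies $d(o,p_0)\le\poly(N)$, so $\|\grad g_i(p_0)\|\le e^{\poly(N)}$.

Apply Theorem~\ref{th:trunc} to $\mathcal P$ and $p_0$ with a sufficiently large $R=\poly(N)$. We obtain an explicit rational $r\in(0,1)$ of size $\poly(N)$ such that
\[
\beta^*:=\inf\{h_0(u):\ u\in U,\ |u|\le r,\ h_i(u)\le\eps/4\text{ for }i\ge1\}\le f^*+\eps/4 .
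\]
Compute a positive integer $\Lambda\le e^{\poly(N)}$ which bounds all $|h_i|$ and $|Dh_i|$ on the ball $|u|\le(1+r)/2$, and put $\eta=\min\{\eps/(4\Lambda),(1-r)/4\}$. Either $|\beta^*|\le\Lambda$ or $\beta^*=+\infty$. For rational $\beta$ define
\[
\mathcal K_\beta=\{u:\ |u|\le r+\eta,\ \dist(u,U)\le\eta,\ h_0(u)\le\beta+\eps/4,\ h_i(u)\le\eps/2\text{ for }i\ge1\}.
\]
This set is closed and convex, because the $h_i$ have convex sublevel sets. If $\beta\ge\beta^*$, it contains a ball of radius $\eta$.

The oracle of Lemma~\ref{le:ell} for $\mathcal K_\beta$ runs in polynomial time. Indeed, at a rational point $y$ the first two conditions can be tested and separated exactly, the second by projecting onto $U$. The number $h_i(y)$ and the entries of $Dh_i(y)$ lie in $\mathbb Q(\sqrt{1-|y|^2})$ and can be computed exactly. If the condition on $h_i$ fails at $y$, then the convexity of $g_i$ gives $Dh_i(y)^\top(x-y)<0$ for all $x\in\mathcal K_\beta$. We normalize $Dh_i(y)$ and round it to the required precision. If this vector is zero, then $\mathcal K_\beta$ is empty and any answer $g$ is valid.

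Thus, for each $\beta$, Lemma~\ref{le:ell} either finds a point of $\mathcal K_\beta$ or shows that $\beta<\beta^*$. If the latter occurs for $\beta=\Lambda$, then \eqref{eq:prog} is infeasible. Otherwise, bisection on $[-\Lambda-1,\Lambda]$ yields a point of $\mathcal K_\beta$ for some $\beta\le\beta^*+\eps/4$. Let $u$ be its projection onto $U$. The projection moves the point by at most $\eta$. Hence $|u|\le(1+r)/2$, and each $h_i$ changes by at most $\eps/4$. Therefore $h_0(u)\le\beta+\eps/2\le f^*+\eps$ and $h_i(u)\le\eps$ for $i\ge1$.
\end{proof}

\section{Exact Minimizers of Log-Convex Polynomials}\label{sec:exact}

Theorem~\ref{th:trunc} does not locate exact minimizers, and Theorem~\ref{th:alg} does not distinguish a very remote minimizer from an infimum which is not attained. In this section we settle both questions for the following class.

\begin{definition}
A polynomial $f$ is \emph{log-convex} if $f>0$ on $\Hn$ and $\log f$ is convex along every geodesic. A nonzero $\xi\in\partial\mathcal L$ is a \emph{recession direction} of $f$ if $f$ is bounded on some ray pointing to $\xi$.
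\end{definition}

Log-convex polynomials are convex, and the class is closed under sums and products. It contains every positive polynomial whose restrictions $f\circ\gamma$ have nonnegative coefficients.

\begin{example}
Let $b\in\R^{n+1}$. Along \eqref{eq:geo}, the only coefficient of $(b^\top\gamma(t))^2$ that can be negative is the constant one, which equals $((b^\top p)^2-(b^\top v)^2)/2\ge-\ip bb/2$. By \cite[Theorem 1]{FNZ}, a convex quadratic form agrees on $\Hn$ with a sum of such squares plus a constant. So it becomes log-convex after a constant is added.
\end{example}

\subsection{Long Segments in Sublevel Sets}

In this subsection $f$ is a log-convex polynomial of degree at most $m$ with integer coefficients. Multiplying its homogeneous components by powers of $-\ip xx$, we can write $f=F_m+F_{m-1}$ on $\Hn$, where $F_l$ is an integer form of degree $l$. Below, $l\in\{m-1,m\}$. Let $\tilde F_l$ be the symmetric $l$-linear form of $F_l$, so that $m!\tilde F_l$ takes integer values on integer vectors. For a linear map $Y$ put
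\[
(Y\tilde F_l)(x_1,\dots,x_l)=\sum_{i=1}^l\tilde F_l(x_1,\dots,Yx_i,\dots,x_l).
\]
For a subspace $S$ which meets $\Hn$, let $\mathfrak g(S)$ be the space of the linear maps $Y:S\to S$ which are skew for $\ip\cdot\cdot$ and satisfy $Y\tilde F_m=0$ and $Y\tilde F_{m-1}=0$ on $S$. For such a map, $f(e^{tY}q)=f(q)$ for all $q\in S\cap\Hn$.

\begin{lemma}\label{le:lc}
The following statements hold.
\begin{itemize}
\item[(i)] $f(q)\le e^{m\,d(p,q)}f(p)$ for all $p,q\in\Hn$.
\item[(ii)] Along every geodesic pointing to a recession direction, $f$ is nonincreasing and tends to $\inf_{\Hn}f$.
\item[(iii)] $|\tilde F_l(x_1,\dots,x_l)|\le e^{9m}f(p)\prod_i|x_i|_p$ for all $p\in\Hn$.
\item[(iv)] Let $\gamma$ be a geodesic with generator $X$. If $f\circ\gamma\le\mu$ on $[-T,T]$ and $T\ge1$, then
\[
|(X\tilde F_l)(x_1,\dots,x_l)|\le e^{17m-T}\mu\prod_i|x_i|_{\gamma(0)} .
\]
\end{itemize}
\end{lemma}
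\begin{proof}
The function $(\log f\circ\gamma)'$ is nondecreasing, and its limits at $\pm\infty$ are exponents of $f\circ\gamma$. So it takes values in $[-m,m]$, which gives (i).

Geodesics pointing to the same recession direction are asymptotic. By (i), $f$ is bounded along each of them as $t\to\infty$, hence nonincreasing by convexity, and all the limits coincide. One of these geodesics passes through any given point, so the common limit is $\inf f$. This proves (ii).

For (iii), let $|x|_p\le1$. There is a unit tangent vector $v$ at $p$ such that $x=\alpha(p+v)/2+\beta(p-v)/2$ with $|\alpha|,|\beta|\le\sqrt2$. Let $a_k$ be the coefficients of $f$ along \eqref{eq:geo}. By (i) and Lemma~\ref{le:exp}(i), $|a_k|\le e^{6m}f(p)$. The two forms contribute exponents of different parities, so
\[
|F_l(x)|=\Big|\sum_{j=0}^la_{l-2j}\alpha^{l-j}\beta^j\Big|\le e^{8m}f(p).
\]
The polarization formula loses at most a factor $l^l/l!\le e^m$, and (iii) follows.

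Finally, $t\mapsto\tilde F_l(e^{tX}x_1,\dots,e^{tX}x_l)$ belongs to $\mathcal E_m$. By (iii) at the point $\gamma(t)$, it is bounded on $[-T,T]$ by $e^{9m}\mu\prod_i|x_i|_{\gamma(0)}$. Lemma~\ref{le:exp}(ii) gives (iv).
\end{proof}

By (iv), a long segment in a sublevel set yields an approximate symmetry of $f$. At a point where the lattice has a short basis, integrality makes the symmetry exact. Note that the distance of this point from $o$ does not appear in the next statement.

\begin{lemma}\label{le:flat}
There exists $c_2$ with the following property. Let $\gamma$ be a geodesic contained in a subspace $S$, and let $p=\gamma(0)$. Suppose that $S$ has a basis of integer vectors $b_i$ with $|b_i|_p\le e^N$, and that $f\circ\gamma\le e^N$ on $[-N^{c_2},N^{c_2}]$. Then $f$ is constant on a geodesic contained in $S$ which passes within distance $e^{-N}$ of $p$.
\end{lemma}
\begin{proof}
Put $T=N^{c_2}$. By \eqref{eq:gram}, the Gram matrix of the $b_i$ for $|\cdot|_p$ has determinant at least $1$. Its entries are bounded by $e^{2N}$, so its eigenvalues lie between $e^{-\poly(N)}$ and $e^{\poly(N)}$. Hence, for linear maps of $S$, the operator norm for $|\cdot|_p$ and the Euclidean norm of the matrix in the basis $(b_i)$ agree up to a factor $e^{\poly(N)}$.

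In terms of the entries of this matrix, $\mathfrak g(S)$ is defined by the linear equations
\begin{equation}\label{eq:stab}
\ip{Yb_i}{b_j}+\ip{b_i}{Yb_j}=0,\qquad m!\,(Y\tilde F_l)(b_{i_1},\dots,b_{i_l})=0 .
\end{equation}
Their coefficients are integers, bounded by $e^{\poly(N)}$ in view of Lemma~\ref{le:lc}(iii). The generator $X$ of $\gamma$ preserves $S$. By Lemma~\ref{le:lc}(iv), it satisfies \eqref{eq:stab} up to an error $e^{\poly(N)-T}$. So, for large $c_2$, Lemma~\ref{le:lin}(ii) with $\lambda=0$ gives $Y\in\mathfrak g(S)$ whose distance from $X|_S$ in the operator norm is at most $\delta=e^{\poly(N)-T}$.

Since $X$ is symmetric for $|\cdot|_p$, the eigenvalues of all maps on the segment from $X|_S$ to $Y$ lie within $\delta$ of $\{-1,0,1\}$. Thus $Y$ has exactly one eigenvalue $\lambda_\pm$ near each of $\pm1$, and it is real. A corresponding eigenvector $\xi_\pm$ satisfies $|X\xi_\pm\mp\xi_\pm|_p\le2\delta|\xi_\pm|_p$. After scaling, therefore, $|\xi_\pm-(p\pm\gamma'(0))|_p=O(\delta)$, with an absolute constant.

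As $Y$ is skew, the vectors $\xi_\pm$ are null, and $\ip{\xi_+}{\xi_-}=-2+O(\delta)\neq0$ forces $\lambda_-=-\lambda_+$. The point
\[
q=\frac{\xi_++\xi_-}{\sqrt{-2\ip{\xi_+}{\xi_-}}}\in S\cap\Hn
\]
satisfies $d(p,q)=O(\delta)$, which is at most $e^{-N}$ for large $c_2$. By \eqref{eq:geo}, the curve $t\mapsto e^{tY/\lambda_+}q$ is a geodesic, and $f$ is constant on it.
\end{proof}

The following proposition is the central step of the argument.

\begin{proposition}\label{pr:key}
There exists $c_3$ with the following property. Let $f$ have size at most $N$, and let $S$ be spanned by integer vectors of norm at most $e^N$. Suppose that $p_0,p_1\in S\cap\Hn$ satisfy
\[
d(o,p_0)\le N,\qquad d(p_0,p_1)\ge N^{c_3},\qquad f(p_1)\le f(p_0).
\]
Then at least one of the following holds:
\begin{itemize}
\item[(a)] $f$ is constant on a geodesic contained in $S$;
\item[(b)] $f$ has an integer recession direction $\xi\in S$ with $|\xi|\le e^{\poly(N)}$, and $(2\xi_{n+1})^m\inf_{\Hn}f\in\mathbb Z$.
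\end{itemize}
\end{proposition}
\begin{proof}
Let $R=d(p_0,p_1)$ and let $\gamma$ be the geodesic from $p_0$ through $p_1$. Put $\mu=\max\{f(o),f(p_0)\}\le e^{\poly(N)}$. By convexity, $f\circ\gamma\le\mu$ on $[0,R]$. Lemmas~\ref{le:thick}(i) and~\ref{le:flat} provide $T=\poly(N)$, independent of $R$, such that (a) holds if $\gamma(t)$ is thick in $S$ for some $t\in[T,R-T]$.

Assume therefore that all these points are thin. By Lemma~\ref{le:thick}(ii), the integer vectors with $|\cdot|_{\gamma(t)}<1$ span a null line in $S$. This line is locally constant in $t$, hence constant. Its primitive integer vector $\xi$ with $\xi_{n+1}\ge1$ thus satisfies $|\xi|_{\gamma(t)}<1$ on all of $[T,R-T]$. The left endpoint gives
\begin{equation}\label{eq:height}
|\xi|\le e^{N+T}.
\end{equation}

We use the right endpoint to show that $\xi$ is a recession direction. Let $q=\gamma(R-T)$ and $\rho=d(o,q)\ge R-T-N$. For a unit tangent vector $w$ at $o$ write $\sigma_w(t)=\cosh t\;o+\sinh t\;w$. Choose $w$ and $z$ such that $q=\sigma_w(\rho)$ and $\xi=\xi_{n+1}(o+z)$. Then
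\[
1>|\xi|_q\ge-\ip\xi q\ge(1-\ip wz)\sinh\rho .
\]
Consequently, for $0\le t\le\rho/2$,
\[
\cosh d(\sigma_w(t),\sigma_z(t))=1+(1-\ip wz)\sinh^2t\le2 .
\]
Since $f\le\mu$ on the segment from $o$ to $q$, Lemma~\ref{le:lc}(i) gives $f\circ\sigma_z\le e^{2m}\mu$ on $[0,\rho/2]$. By Lemma~\ref{le:exp}(i) with $b=\rho/2-1$, the coefficients of $f\circ\sigma_z$ satisfy
\[
|a_k|\le e^{7m+1-\rho/2}\mu,\qquad k\ge1 .
\]
On the other hand, $\xi_{n+1}(o\pm z)$ are integer vectors, so \eqref{eq:geo} shows that $(2\xi_{n+1})^ma_k\in\mathbb Z$ for all $k$. The bound \eqref{eq:height} does not depend on $R$. Hence, for large $c_3$, we have $a_k=0$ for all $k\ge1$. Thus $\xi$ is a recession direction, and $\inf f=a_0$ by Lemma~\ref{le:lc}(ii).
\end{proof}

In case (a) the minimizers need not form a rational subspace, but they form an eigenspace of a small integer matrix.

\begin{lemma}\label{le:argmin}
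Let $f$ have size at most $N$ and be constant on a geodesic. Then this geodesic consists of minimizers of $f$ on $\Hn$. Moreover, there are an integer matrix $A$ with entries bounded by $e^{\poly(N)}$ and a real eigenvalue $\lambda$ of $A$ such that the set of all minimizers is $\Hn\cap\ker(A-\lambda{\rm I})$.
\end{lemma}
\begin{proof}
The first claim follows from Lemma~\ref{le:lc}(ii). Let $Z$ be the span of the minimizers, so that $\dim Z\ge2$, and let $Z^\perp$ be its Lorentz orthogonal complement. The set of minimizers is convex, so it has interior points in $Z\cap\Hn$. By analyticity it equals $Z\cap\Hn$. Every element of $\mathfrak g=\mathfrak g(\R^{n+1})$ therefore preserves $Z$ and $Z^\perp$. Letting $T\to\infty$ in Lemma~\ref{le:lc}(iv), we see that $\mathfrak g$ contains the generators of all geodesics in $Z$.

Let $\mathcal A$ be the space of the matrices which are self-adjoint for $\ip\cdot\cdot$ and commute with $\mathfrak g$. It contains the projection $\Pi$ onto $Z^\perp$ along $Z$. Each $A\in\mathcal A$ preserves the eigenlines for $\pm1$ of the above generators, so every nonzero null vector of $Z$ is an eigenvector of $A$. Nonparallel null vectors are not orthogonal, hence they have the same eigenvalue. As they span $Z$, the matrix $A$ acts on $Z$ as a scalar $\lambda(A)$, which is linear in $A$. It also preserves $Z^\perp$. The polynomial
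\[
\Delta(A)=\det\big((A-\lambda(A){\rm I})|_{Z^\perp}\big)
\]
on $\mathcal A$ has degree at most $n$, and $\Delta(\Pi)=1$.

Apply Cramer's rule first to \eqref{eq:stab} in the standard basis, and then to the equations of $\mathcal A$. It shows that $\mathfrak g$ and $\mathcal A$ have bases of integer matrices with entries bounded by $e^{\poly(N)}$. Some combination $A$ of the latter basis with coefficients in $\{0,\dots,n\}$ has $\Delta(A)\ne0$. Then $Z=\ker(A-\lambda(A){\rm I})$.
\end{proof}

\subsection{The Solution Bound and the Attainment Problem}

We can now prove the second main result. Item (i) below is the hyperbolic counterpart of \cite[Theorem 1.1]{SSW}.

\begin{theorem}\label{th:exact}
There exists $c_4$ with the following property. Let $f$ be a rational log-convex polynomial and $\mathcal P$ a nonempty rational polyhedron, of total size at most $N$. Put $f^*=\inf_{\mathcal P}f$.
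\begin{itemize}
\item[(i)] If $f$ has a minimizer on $\mathcal P$, then it has one within distance $N^{c_4}$ of $o$.
\item[(ii)] Let $M\ge N$ and $p\in\mathcal P\cap\hat B_M(o)$. If $f(p)\le f^*+\exp(-M^{c_4})$, then $f$ has a minimizer on $\mathcal P$ within distance $e^{-M}$ of $p$.
\item[(iii)] If $f$ has no minimizer on $\Hn$, then it has exactly one recession direction up to scaling. This direction can be chosen as an integer vector of size $\poly(N)$, and $\inf_{\Hn}f$ is a rational number of size $\poly(N)$.
\end{itemize}
\end{theorem}
\begin{proof}
Clearing denominators changes $N$ polynomially and multiplies $f$ by at most $e^{\poly(N)}$. So we assume that $f$ and the matrix $E$ of $\mathcal P$ are integral. Whenever Lemma~\ref{le:argmin} applies, we consider the system
\begin{equation}\label{eq:sys}
E(u,1)\le0,\qquad (A-\lambda{\rm I})(u,1)=0 .
\end{equation}
It satisfies the hypotheses of Lemma~\ref{le:lin} with $\poly(N)$ in place of $N$. Each of its solutions with $|u|<1$ gives a minimizer $\kappa(u)$ of $f$ on $\mathcal P$.

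To prove (i), let $p^*$ be a minimizer, and let $S$ be the common kernel of the rows of $E$ which are active at $p^*$. Then $S$ is spanned by integer vectors of norm at most $e^{\poly(N)}$. The point $p^*$ is a local, hence global, minimizer of $f$ on $S\cap\Hn$. By Lemma~\ref{le:lin}(i), there is $p_0\in S\cap\Hn$ with $d(o,p_0)\le\poly(N)$. Now Proposition~\ref{pr:key} shows that either $d(p_0,p^*)\le\poly(N)$, and we are done, or $f$ has a recession direction in $S$. In the second case, the ray from $p^*$ pointing to it lies in $S$, and $f$ is nonincreasing on this ray. So $f$ is constant on the ray and, by analyticity, on the whole geodesic. By Lemma~\ref{le:argmin}, the point $\kappa^{-1}(p^*)$ solves \eqref{eq:sys}. Lemma~\ref{le:lin}(i) then gives a minimizer within distance $\poly(N)$ of $o$.

To prove (ii), put $\eta=e^{-M}$ and $\delta=\exp(-M^{c_4})$, and suppose that $\hat B_\eta(p)$ contains no minimizer. Let $p'$ minimize $f$ on $\mathcal P\cap\hat B_\eta(p)$. Then $d(p,p')=\eta$, since local minimizers are global. Let $\gamma$ be the geodesic from $p$ through $p'$. The function $\varphi=f\circ\gamma-f^*$ satisfies $0\le\varphi\le\delta$ on $[0,\eta]$. Lagrange interpolation of $z^m\varphi(\log z)$ at $2m+1$ equally spaced points of $[1,1+\eta]$ bounds all the coefficients of $\varphi$ by $e^{\poly(M)}\delta$.

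Let $M'=\poly(M)$, to be fixed below, satisfy $M'\ge M$ and $f^*+1\le e^{M'}$. Once $M'$ is fixed, we can take $c_4$ so large that $\varphi(t)\le1$ for $|t|\le(M')^{c_2}$. The standard basis vectors have $|\cdot|_p\le e^M$. So Lemma~\ref{le:flat} shows that $f$ is constant on a geodesic passing within $e^{-M'}$ of $p$. By Lemma~\ref{le:argmin} and \eqref{eq:klein}, the point $u=\kappa^{-1}(p)$ satisfies \eqref{eq:sys} up to an error $e^{\poly(N)-M'}$. For large $M'$, Lemma~\ref{le:lin}(ii) gives an exact solution $w$ with $|u-w|\le e^{\poly(N)-M'}$, where $\poly(N)$ does not depend on $M'$. Since $1-|u|\ge e^{-2M}$, we can fix $M'$ so that $|w|<1$ and, by \eqref{eq:klein}, $d(p,\kappa(w))\le\eta$. This is a contradiction.

In the situation of (iii), the set $\{f\le f(o)\}$ is unbounded. Apply Proposition~\ref{pr:key} with $S=\R^{n+1}$ and $p_0=o$. Alternative (a) is excluded by Lemma~\ref{le:argmin}, so (b) holds. If there were two nonparallel recession directions, then $f$ would be constant on the geodesic joining them, by Lemma~\ref{le:lc}(ii). This has just been excluded.
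\end{proof}

\begin{theorem}\label{th:exalg}
For a rational log-convex polynomial $f$, the following tasks can be carried out in deterministic polynomial time.
\begin{itemize}
\item[(i)] Given a nonempty rational polyhedron $\mathcal P$ and a rational $\eps>0$, decide whether $f$ has a minimizer on $\mathcal P$. If so, find a rational $u$ such that $\kappa(u)\in\mathcal P$ lies within distance $\eps$ of a minimizer.
\item[(ii)] Decide whether $f$ has no minimizer, one minimizer or several minimizers on $\Hn$. In the first case, compute the infimum and the recession direction exactly.
\end{itemize}
\end{theorem}
\begin{proof}
Let $N$ be the size of $f$ and $\mathcal P$, and put $R=N^{c_4}$. Take an integer $M\ge\max\{2R+5,\log(1/\eps)\}$ of polynomial magnitude, and let $\delta=3^{-M^{c_4}}$. Run the algorithm of Theorem~\ref{th:alg} with accuracy $\delta/4$ twice, first with the convex constraint $x_{n+1}-3^R\le0$ and then without it. If the first run reports infeasibility, there is no minimizer, by Theorem~\ref{th:exact}(i). Otherwise we obtain points $\hat p,\tilde p\in\mathcal P$, with $d(o,\hat p)\le2R+2$.

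If a minimizer exists, then Theorem~\ref{th:exact}(i) gives $f(\hat p)\le f^*+\delta/4\le f(\tilde p)+\delta/4$. By Theorem~\ref{th:exact}(ii), $\hat p$ is then within $e^{-M}$ of a minimizer $p^*$. If no minimizer exists, then Theorem~\ref{th:exact}(ii) gives $f(\hat p)>f^*+\delta\ge f(\tilde p)+3\delta/4$. Approximating the two values distinguishes these cases, which proves (i).

Now let $\mathcal P=\Hn$, and suppose first that there is no minimizer. By Theorem~\ref{th:exact}(iii), we can recover $f^*$ from a sufficiently good approximation by continued fractions. Let $\xi$ be the recession direction. We have $f\le f^*+\delta$ on the ray from $\tilde p$ pointing to $\xi$, so this ray misses $\hat B_M(o)$ by Theorem~\ref{th:exact}(ii). In Klein coordinates it is a segment in the unit ball which misses the ball of radius $\tanh M$. Its length is therefore at most $2/\cosh M$. For a large $M=\poly(N)$, continued fractions recover its endpoint $(\xi_1,\dots,\xi_n)/\xi_{n+1}$ from $\kappa^{-1}(\tilde p)$.

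Suppose finally that a minimizer exists. Put $\omega=3^{-4R-6}/(4n)$ and take $M$ with $e^{-M}\le\omega/4$. Write $\hat p=\kappa(u)$ and $p^*=\kappa(u^*)$. By \eqref{eq:klein}, $|u-u^*|\le\omega/4$ and $1-|u^*|\ge4n\omega$. Consider the $2n$ rational half-spaces
\[
\{\kappa(w):\ \pm(w_i-u_i)\ge\omega\}.
\]
If $p^*$ is not the only minimizer, then a whole chord through $u^*$ consists of minimizers, and it meets one of these half-spaces. If it is the only one, then the part of the convex set $\{f\le f^*+\delta\}$ in $\hat B_M(o)$ lies within $e^{-M}$ of $p^*$, by Theorem~\ref{th:exact}(ii). By connectedness the whole set does, so $f>f^*+\delta$ on all the half-spaces. Another $2n$ runs of the algorithm of Theorem~\ref{th:alg} distinguish the two cases.
\end{proof}

\subsection{Tensors Under the Lorentz Group}

In this subsection we apply the results to a nonzero $l$-linear form $\Theta$ on $\R^{n+1}$, given by the table of all its components. Let $X$ be the generator of a geodesic $\gamma$ pointing to $\xi$, and write
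\[
\Theta(e^{tX}x_1,\dots,e^{tX}x_l)=\sum_ke^{kt}\,\Theta_k(x_1,\dots,x_l).
\]
This is the boost weight decomposition of $\Theta$, see \cite{CMPP,OPP}. The tensor is \emph{algebraically special} (of type II or more special) along $\xi$ if $\Theta_k=0$ for all $k>0$. For a Weyl tensor, $\xi$ is then a multiple Weyl aligned null direction. The tensor is of \emph{type D} if $\Theta=\Theta_0$ for some geodesic. The relation between these types, minimal tensors and closed orbits is known, see \cite{RS} and \cite[Proposition 2.7]{HOW}. What we add is the arithmetic bound and the complexity.

\begin{corollary}
Given a nonzero rational tensor $\Theta$, with $n$ and $l$ part of the input, one can decide in deterministic polynomial time whether its orbit under the Lorentz group is closed, whether the closure of the orbit contains zero, whether $\Theta$ is algebraically special along some direction, and whether it is of type D. If it is algebraically special but not of type D, then the direction is unique and rational, and it can be computed in polynomial time.
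\end{corollary}
\begin{proof}
Let $f(p)=|\Theta|_p^2$ be the sum of the squares of the components of $\Theta$ in an orthonormal basis $(b_i)$ for $|\cdot|_p$. Since $\sum b_ib_i^\top={\rm J}+2pp^\top$, the function $f$ is a rational polynomial of degree at most $2l$, computable in polynomial time. The $\Theta_k$ are orthogonal for $|\cdot|_{\gamma(0)}$, because $X$ is symmetric. Hence
\[
f(\gamma(t))=\sum_ke^{2kt}\,|\Theta_k|_{\gamma(0)}^2 .
\]
So $f$ is log-convex, its recession directions are those along which $\Theta$ is algebraically special, and it is constant on $\gamma$ exactly when $\Theta=\Theta_0$.

By Lemma~\ref{le:argmin} and analyticity, $\Theta$ is of type D if and only if $f$ has several minimizers. If $f$ has exactly one minimizer, then it has no recession direction, by Lemma~\ref{le:lc}(ii). If it has none, then Theorem~\ref{th:exact}(iii) applies. The values of $f$ are the squared norms of the elements of the orbit. Thus the closure of the orbit contains zero if and only if $\inf f=0$. By the theorem of Richardson and Slodowy \cite{RS}, the orbit is closed if and only if it has an element of least norm, that is, if and only if $f$ has a minimizer. The result follows from Theorem~\ref{th:exalg}(ii).
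\end{proof}

\subsection{Cubic Forms and Sums of Square Roots}

Not every convex polynomial becomes log-convex after adding a constant. For $n\ge2$, the form $(x_{n+1}+x_1)x_2^2$ is convex by Proposition~\ref{pr:cubic}. It vanishes on a geodesic and is unbounded within distance one of it, which is incompatible with Lemma~\ref{le:lc}(i). The next result shows what is at stake in removing log-convexity from Theorem~\ref{th:exact}.

\begin{proposition}\label{pr:sqrt}
Let $k_0,k_1,\dots,k_l$ be positive integers of total size $N$ with $\sigma=k_0-\sum_{i=1}^l\sqrt{k_i}\in(0,1)$. There is a rational convex cubic form of size $\poly(N)$ which attains its infimum on $\mathbb H^{l+4}$, and all of whose minimizers satisfy $d(o,p)\ge\frac14\log(1/\sigma)-5$.
\end{proposition}
\begin{proof}
Choose rationals $s_i\ge k_i^{1/4}$ of size $\poly(N)$ so close to $k_i^{1/4}$ that $\theta_i=\sqrt{k_i}/s_i$ and $z_i=\theta_i-s_i$ satisfy $s_i/2\le\theta_i\le s_i$ and $\sum_{i\le l}z_i^2\le1$. The number $\sum_{i\le l}z_i^2-2\sigma$ is rational and less than $1$. By the four-square theorem, there are rationals $z_{l+1},\dots,z_{l+4}$ of size $\poly(N)$ such that $|z|^2=1+2\sigma$. Define
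\[
h(u)=\sigma+\sum_{i\le l}\frac{s_i}{2\theta_i^2}(u_i-z_i)^2(u_i+s_i+2\theta_i)+\sum_{i>l}(u_i-z_i)^2 .
\]
The identity $(x-\theta)^2(x+2\theta)=x^3-3\theta^2x+2\theta^3$, with $x=u_i+s_i$, shows that $h$ has rational coefficients. For $|u|\le1$ we have $0\le u_i+s_i\le2s_i$, and hence
\[
\sigma+|u-z|^2\le h(u)\le\sigma+8|u-z|^2 .
\]
The homogenization $F$ of $h$ is convex by Proposition~\ref{pr:cubic}. It has a minimizer, since $F(\kappa(u))=h(u)(1-|u|^2)^{-3/2}$ tends to infinity as $|u|\to1$. At $u=(1-\sqrt\sigma)z/|z|$ this value is at most $33\sigma^{1/4}$. On the other hand, $|u-z|\ge1-|u|$ and \eqref{eq:klein} give $F(p)\ge e^{-d(o,p)}/3$ for all $p$. So every minimizer satisfies $e^{-d(o,p)}\le99\sigma^{1/4}$.
\end{proof}

Thus, if Theorem~\ref{th:exact}(i) held for all convex cubic forms, then $\sigma>0$ would imply $\sigma\ge e^{-\poly(N)}$, and one could decide $\sum\sqrt{k_i}\ge k_0$ in polynomial time. This question goes back to \cite{GGJ} and, to our knowledge, is still open.

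\section{Convex Polynomials on Other Symmetric Spaces}\label{sec:sym}

In this section we show that the bound of Theorem~\ref{th:trunc} is free of the dimension because $\Hn$ has rank one. Let $\mathcal M=G/K$ be a symmetric space of noncompact type and rank $r$, with base point $o$ and Cartan decomposition $\mathfrak k\oplus\mathfrak p$. Let $V$ be a finite-dimensional real representation of $G$, with an inner product $(\cdot,\cdot)$ for which $K$ acts orthogonally and $\mathfrak p$ symmetrically. Fix a $K$-invariant unit vector $v_0\in V$. The role of the polynomials is played by the functions
\[
f_w(gK)=(w,gv_0),\qquad w\in V .
\]
Identify a maximal abelian subspace of $\mathfrak p$ with $\R^r$ through a basis on which the weights of $V$ are integers, such as the simple restricted coroots. Let $m\ge1$ bound these integers in modulus, and scale the metric so that the basis vectors have length at most $1$.

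\begin{theorem}\label{th:sym}
Let $D=(rm)^r$ and $\eps\in(0,1)$. For every $q\in\mathcal M$ there is $q'\in\mathcal M$ with
\[
d(o,q')\le rD\big(8D^2+\log(2rD/\eps)\big)
\]
such that $f_w(q')\le f_w(q)+\eps|w|$ for all $w\in V$ for which $f_w$ is geodesically convex.
\end{theorem}
\begin{proof}
Write $q=k\exp(x^*)o$ with $k\in K$ and $x^*\in\R^r$, and let $\Omega=\{-m,\dots,m\}^r$. If $f_w$ is convex, then
\[
h(x):=f_w(k\exp(x)o)=\sum_{\omega\in\Omega}a_\omega e^{\omega^\top x}
\]
is convex on $\R^r$. The weight spaces are orthogonal, so $\sum|a_\omega|\le|w|$.

The hyperplanes $\omega^\perp$, for $\omega\in\Omega\setminus\{0\}$, divide $\R^r$ into closed pointed cones. Take one containing $x^*$. Its extreme rays are spanned by integer vectors whose entries are minors of order $r-1$ formed from elements of $\Omega$. By Carath\'eodory's theorem, $x^*=\sum_{i=1}^r\tau_iv_i$ with $\tau_i\ge0$ and integer vectors $v_i$ in the cone, whose $\ell_1$-norms are at most $D/m$. Put $x(t)=\sum_i\min\{\tau_i,t\}v_i$ for $t\ge0$.

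Fix $i$ and $t<\tau_i$. If $\omega^\top v_i<0$, then $\omega$ is nonpositive on the whole cone, so $\omega^\top x(t)\le-t$. Lemma~\ref{le:decay}(i), applied at $s=0$ to the function $s\mapsto h(x(t)+sv_i)$ in $\mathcal E_D$, therefore gives
\[
\partial_{v_i}h(x(t))\ge-2De^{D(6D+2)-t}|w|\ge-2De^{8D^2-t}|w| .
\]
Summing over the indices with $t<\tau_i$ and integrating, we get $h(x^*)\ge h(x(T))-2rDe^{8D^2-T}|w|$. It remains to take $T=8D^2+\log(2rD/\eps)$ and $q'=k\exp(x(T))o$.
\end{proof}

\begin{remark}
The exponential dependence on $r$ cannot be avoided. Franks and Reichenbach \cite{FR} proved exponential lower bounds on the distance to approximate minimizers for norms of $3$-tensors, where $m$ is constant.
\end{remark}

\section{Final Remarks}\label{sec:fr}

The equivalence between convexity and boundedness from below found in \cite{FNZ} is special to low degree. One of its implications, however, holds in every degree in the quantitative form of Theorem~\ref{th:trunc}, and this is what makes convex polynomial programs on $\Hn$ tractable. The effect is due to the curvature. On the space of curvature $-K$ the radius in Theorem~\ref{th:trunc} scales like $1/\sqrt K$, so the bound disappears in the flat limit, in agreement with \eqref{eq:kh}.

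We leave two questions open. The first is whether the existence of a minimizer can be decided in polynomial time for all convex polynomials on $\Hn$; Proposition~\ref{pr:sqrt} concerns only the location of the minimizer. The second is whether Theorem~\ref{th:exact} extends, as Theorem~\ref{th:trunc} does, to symmetric spaces of bounded rank. There the short vectors may change along a geodesic without passing through the thick part, so the proof of Proposition~\ref{pr:key} does not apply as it stands.

\end{document}
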